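# The Price of Non-Convex Scenarios: A Sample–Evaluation Tradeoff for Constraints with Convex Mean and Bounded Variance

Claude

*Autonomous unpublished manuscript*

**Abstract:** Concentration of measure turns a chance constraint into a constraint on an expectation, which is then handled with scenarios. We ask how many scenarios this takes when the constraint has variance at most $M_v$. The cost, the domain and the *mean* of the constraint are convex, but single scenarios may be non-convex and discontinuous. Let $n$ be the number of decision variables, $\gamma\le\sqrt{M_v}$ the tolerance and $1-\alpha\ge0.9$ the confidence, and let the conditioning be polynomial in $n$. Suppose the scenarios can be evaluated at $Q$ decisions, where $Q$ exceeds a fixed polynomial in $n$ and $\log(1/\alpha)$, and put $\ell=\min\{n,\log Q\}$. We show that order $(M_v/\gamma^2)(n/\ell)^2(\ell+\log(1/\alpha))$ scenarios suffice. Among black-box algorithms this is optimal up to a constant if $\alpha\le1/Q$ or $\ell=n$, and up to a factor of order $\ell$ otherwise. Thus linearly many scenarios contain enough information, but an algorithm with polynomially many evaluations needs nearly quadratically many. When the scenarios themselves are convex, the linear number is attained by solving $O(1/\alpha)$ convex programs.

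**Keywords:** Chance-Constrained Optimization, Non-Convex Scenarios, Sample Complexity, Statistical–Computational Tradeoff, Simulated Annealing

## 1. INTRODUCTION

A chance-constrained program (CCP) minimizes a cost subject to a random constraint that must hold with probability $1-\epsilon$. If every realization of the constraint is convex in the $n$ decision variables, enforcing order $n/\epsilon$ sampled scenarios gives a feasible decision (Campi and Garatti (2008)).

Soudjani and Majumdar (2018) proposed a way to drop convexity. They use concentration of measure to replace the chance constraint by a constraint on the mean, and then replace the mean by a scenario average. Their sample size depends only on a variance bound $M_v$, a margin $\gamma$ and the confidence. It is valid for one fixed decision, but not for the optimizer, which depends on the scenarios (Example 2). Their question therefore remains: with only a variance bound, what does it cost to give up convexity of the scenarios?

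Standard bounds for sample averages require regular, typically Lipschitz, scenarios (Wang and Ahmed (2008); Carmon et al. (2024); Cheng et al. (2026)). Without regularity, sample averages can fail even for convex scenarios in the plane (Feldman (2016)). If only the mean is convex, one can search an exponentially large net, using $n$ times a logarithmic number of scenarios. One can also run a bandit method with a fresh scenario for each evaluation. The bounds of this kind that we know are of order $n^3/\gamma^2$ or more (Belloni et al. (2015); Lattimore and György (2023); Fokkema et al. (2024)).

In this paper we answer the question for problems whose cost, domain and mean constraint are convex. The answer depends on how often the scenarios may be evaluated. For polynomially conditioned problems, $\gamma^2\le M_v$ and confidence $1-1/n$, the worst-case number of scenarios has the following order.

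| Scenarios | Resources | Scenarios needed, in units of $M_v/\gamma^2$ |
|---|---|---|
| convex | polynomially many convex programs | $n$ |
| arbitrary, with convex mean | $e^{n}$ or more evaluation points | $n$ |
| arbitrary, with convex mean | $n^{C}$ evaluation points, $C$ a large constant | $n^2/\log n$ |

Theorem 5 covers the budgets in between. Its lower bound holds for every black-box algorithm and uses no complexity assumption.

Several ingredients are known. We use the median of means (Nemirovski and Yudin (1983)), annealing for convex problems (Kalai and Vempala (2006)), and the tolerance of random walks to *uniformly* small errors (Applegate and Kannan (1991); Belloni et al. (2015)). Our errors are not uniformly small. We show instead that the evaluation points of the walk are dominated by laws that do not depend on the scenarios, so one sample can be reused throughout. This is in the spirit of Dwork et al. (2015).

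The lower bound hides a descent direction, as Singer and Vondrák (2015) and Risteski and Li (2016) do for adversarial errors. We give a closed-form instance with the dependence on the budget that the tradeoff requires. We turn its error into unbiased noise by a rare event, a device from mean estimation (Devroye et al. (2016)).

Section 2 sets up the problem. Section 3 states the results and the algorithm, and Section 4 proves them. Section 5 applies the upper bound to an LQG problem with a quantized actuator.

## 2. PRELIMINARIES: CCP AND ITS MEAN CONSTRAINT

Throughout, $n\ge2$, $\alpha\in(0,1/10]$, and $\mathbb B$ is the Euclidean unit ball. The letters $c,C$ denote positive universal constants. Consider

$$\mathrm{CCP}:\quad\min_{x\in\mathcal X}J(x)\quad\text{s.t.}\quad\mathbb P(g(x,\delta)\le0)\ge1-\epsilon,$$

where $\mathcal X\subset\mathbb R^n$ is compact and $g$ is jointly measurable.

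**Assumption 1.** $\mathsf{Var}(g(x,\delta))\le M_v$ for all $x\in\mathcal X$.

Let $t_\epsilon$ be a known number with $\mathbb P(g(x,\delta)-\mathbb Eg(x,\delta)>t_\epsilon)\le\epsilon$ for all $x$. The value $\sqrt{M_v/\epsilon}$ always works, and concentration inequalities give smaller ones. Put

$$G(x):=\mathbb Eg(x,\delta)+t_\epsilon,\qquad J_\gamma:=\inf\{J(x):x\in\mathcal X,\ G(x)\le-\gamma\}.$$

We fix $0<\gamma\le\sqrt{M_v}$ and suppose that the last set is non-empty. A point $x\in\mathcal X$ is a **$\gamma$-solution** if

$$G(x)\le0\quad\text{and}\quad J(x)\le J_\gamma+\gamma. \tag{1}$$

Every $\gamma$-solution is feasible for the CCP. Other cost tolerances are obtained by rescaling $J$. All our bounds concern the task of finding a $\gamma$-solution.

**Example 2.** Let $x=(y,z)$ with $|y|\le1$ and $|z|\le t_\epsilon+\gamma$. Let $J=z$ and $g=\langle y,\delta\rangle-z$, with $\delta$ standard Gaussian in $\mathbb R^{n-1}$. We can take $M_v=1$ and $t_\epsilon=\sqrt{2\log(2/\epsilon)}$.

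With $\bar\delta$ the mean of $N$ scenarios, the averaged constraint is $\langle y,\bar\delta\rangle-z+t_\epsilon+\gamma\le0$, which is always feasible. For fixed $N$, $|\bar\delta|\to\infty$ in probability as $n\to\infty$. The optimizer then has $z<0$, and its violation probability is at least $1/2$. Hence the dimension-free sample size in Proposition 12 of Soudjani and Majumdar (2018) is insufficient.

**Assumption 3.** (Convex mean). The set $\mathcal X$ is convex and $\mathbb B\subseteq\mathcal X\subseteq\kappa\mathbb B$ for an integer $\kappa$. The functions $J$ and $G$ are convex and continuous on $\mathcal X$, and each has oscillation (maximum minus minimum) at most $\kappa\gamma$.

We call $\kappa$ the conditioning. No regularity is required of $g(\cdot,\delta)$.

**Example 4.** Let $g=\cos(\delta_1/y+\delta_2)-z$ on $[-2,2]^2$, where $\delta_1,\delta_2$ are independent and uniform on $[0,2\pi]$ and $\delta_1/0:=0$. The mean is $-z$ and the variance is $1/2$. For every $N$, Kronecker's theorem almost surely gives values of $y$ at which all $N$ sampled cosines are arbitrarily close to $-1$. So Assumptions 1 and 3 imply no uniform law of large numbers.

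An algorithm knows $\mathcal X$, $J$ and the parameters above, and draws independent scenarios $\delta^1,\dots,\delta^N$. It accesses them only through **queries**: a query at $x\in\mathcal X$ returns $g(x,\delta^1),\dots,g(x,\delta^N)$. Queries may be adaptive and randomized.

Let $N^*(Q)$ be the least $N$ for which some algorithm with at most $Q$ queries returns a $\gamma$-solution with probability at least $1-\alpha$ on every instance satisfying Assumptions 1 and 3.

## 3. FROM CCP TO SCENARIOS

Our main result relates the number of scenarios to the number of queries.

**Theorem 5.** Let $64n\le\kappa\le e^{5n}$ and $Q\ge(n\kappa\log\frac1\alpha)^{C}$. Put $\ell=\min\{n,\log Q\}$. Then

$$c\,\frac{M_v}{\gamma^2}\left(n+\frac{n^2}{\ell^2}\log\frac1\alpha\right)\le N^*(Q)\le C\,\frac{M_v}{\gamma^2}\left(\frac{n^2}{\ell}+\frac{n^2}{\ell^2}\log\frac1\alpha\right). \tag{2}$$

The two sides agree up to a constant if $\alpha\le1/Q$ or $\ell=n$, and up to a factor $C\ell$ in all cases.

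Theorem 5 follows from the next three statements.

**Theorem 6.** Under Assumptions 1 and 3, for every $\ell\in[1,n]$, Algorithm 1 returns a $\gamma$-solution with probability at least $1-\alpha$. It uses

$$N\le C\,\frac{M_v}{\gamma^2}\,\frac{n^2}{\ell^2}\left(\ell+\log\frac{n\kappa}\alpha\right)$$

scenarios and at most $e^{8\ell}(n\kappa\log\frac1\alpha)^C$ queries.

**Theorem 7.** Let $\kappa\ge64n$, $Q\ge1$ and $8\log(4Q)<n-1$. Then

$$N^*(Q)\ge\frac{M_v}{256\gamma^2}\left(\frac{n-1}{\log4Q}\right)^2\log\frac1{2\alpha}. \tag{3}$$

Suppose Assumption 1 is replaced by $\|g(x,\delta)-\mathbb Eg(x,\delta)\|_{L^q}\le\sigma$, where $q\in(2,\infty]$ and $\sigma\ge8\gamma$. With $q'$ the conjugate exponent, the number of scenarios needed is then at least

$$\frac12\left(\frac{\sigma(n-1)}{32\gamma\log4Q}\right)^{q'}\log\frac1{2\alpha}. \tag{4}$$

**Proposition 8.** If $\kappa\ge64n$, then $N^*(Q)\ge c(M_v/\gamma^2)(n+\log\frac1\alpha)$ for every $Q$. This holds already for affine scenarios.

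*Proof of Theorem 5.* Apply Theorem 6 with parameter $\min\{n,\frac1{16}\log Q\}$. If the exponent in the hypothesis on $Q$ is large enough, this parameter is at least one and the algorithm makes at most $Q$ queries. Since $\log(n\kappa)\le6\ell$, the upper bound follows.

If $8\log(4Q)<n-1$, the lower bound follows from (3) and Proposition 8. Otherwise $\ell\ge cn$, and Proposition 8 suffices. ∎

By (4), stronger tail assumptions do not remove the gap in general. Take bounded noise of size $8\gamma$ and $\alpha=e^{-n}$. Polynomially many queries then require order $n^2/\log n$ scenarios, whereas order $n$ suffice with unlimited queries.

For comparison, convex scenarios allow the optimal linear sample size when convex programs can be solved exactly.

**Theorem 9.** Let Assumption 1 hold, let $\mathcal X$ be convex, and let $J$ and every $g(\cdot,\delta)$ be convex and continuous. Then a $\gamma$-solution can be found with probability at least $1-\alpha$ from at most $C(M_v/\gamma^2)(n+\log\frac1\alpha)$ scenarios. The method solves at most $C/\alpha$ convex programs with lexicographic tie-breaking, and needs no bound on the conditioning.

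We now describe Algorithm 1. Set

$$\tau=\frac1{16\kappa},\qquad K=(1-2\tau)\mathcal X+\tau\mathbb B,\qquad s=\frac1{512n\kappa^2},$$

$$I=32n\kappa,\qquad\beta_i=\frac{i}{\kappa\gamma},\qquad\Delta=\frac{\gamma\ell}{32n}.$$

Note that $\beta_I=32n/\gamma$ and $\beta_I\Delta=\ell$.

One step of the **$(\beta,H)$-walk** from $x\in K$ is as follows. With probability $1/2$, stay. Otherwise draw $y$ uniformly from $x+s\mathbb B$. If $y\in K$, move to $y$ with probability $\min\{1,e^{\beta(H(x)-H(y))}\}$.

The remaining parameters are

$$r=\left\lceil\log_2\frac2\alpha\right\rceil,\quad S=(8\kappa+1)r,\quad T=\left\lceil C_1e^{8\ell}n^5\kappa^6\log\frac{n\kappa}\alpha\right\rceil,\quad Q_0=SI(T+1),$$

where $C_1$ is a large universal constant. Let $m=\lceil30M_v/\Delta^2\rceil$, and let $k$ be the least odd integer with $k\ge6\ell+2+\log(4Q_0/\alpha)$.

**Algorithm 1** Annealing on one set of scenarios.

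1. Draw $N=km$ scenarios and split them into $k$ blocks of size $m$.
2. Let $\hat G_j(x)$ be the average of $g(x,\delta^i)+t_\epsilon$ over block $j$. Let $\hat G(x)$ be the median of $\hat G_1(x),\dots,\hat G_k(x)$.
3. For each level $\lambda=J(0)+j\gamma/4$, with $j=-4\kappa,\dots,4\kappa$, make $r$ independent runs with $H=\max\{\hat G+\gamma,\ J-\lambda\}$. A run starts uniformly in $\frac12\mathbb B$. In stage $i=0,1,\dots,I$ it takes $T$ steps of the $(\beta_i,H)$-walk.
4. Among the endpoints of the runs with $\hat G\le-\gamma/2$, output one of least cost. If there is none, report failure.

Stage $0$ needs no queries, so there are at most $Q_0$ in total. The bounds on $N$ and $Q_0$ in Theorem 6 follow from the definitions. Each step uses at most one query, one value of $J$ and one distance computation to $\mathcal X$. For $\ell=O(\log n)$, the number of steps is polynomial in $n$, $\kappa$ and $\log(1/\alpha)$.

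## 4. CONCENTRATION IN THE DECISION SPACE

The main proofs use isoperimetry in the space of decisions. We need three published facts.

**(F1)** Let $\pi$ be a log-concave probability law on a convex body of diameter at most $D$. If $A_1,A_2,A_3$ is a measurable partition of the body and $\mathrm{dist}(A_1,A_2)\ge d$, then $\pi(A_3)\ge\frac{2d}D\min\{\pi(A_1),\pi(A_2)\}$.

**(F2)** Let $P$ be a lazy Markov kernel, reversible for $\pi$. Suppose it has conductance at least $\Phi$, that is,
$$\int_AP(x,A^c)\,d\pi\ge\Phi\min\{\pi(A),\pi(A^c)\}\quad\text{for all }A.$$
If the initial law is at most $M\pi$, then after $T$ steps the total variation distance to $\pi$ is at most $\sqrt M(1-\Phi^2/2)^T$.

**(F3)** If $w$ is uniform on the unit sphere of $\mathbb R^{n-1}$, $|u|=1$ and $0\le\theta<1$, then $\mathbb P(\langle u,w\rangle>\theta)\le e^{-(n-1)\theta^2/2}$.

For (F1) and (F2) see Lovász and Simonovits (1993) and Vempala (2005). For (F3) see Ball (1997).

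### 4.1 Mixing of the walk

**Lemma 10.** Let $F$ be convex on $\mathcal X$ with oscillation at most $\kappa\gamma$. Let $H$ be measurable with $|H-F|\le\Delta$ on $K$, and let $0\le\beta\le\beta_I$. Let $\pi$ and $\tilde\pi$ be the probability densities on $K$ proportional to $e^{-\beta F}$ and $e^{-\beta H}$. Then:

(a) $e^{-2\ell}\pi\le\tilde\pi\le e^{2\ell}\pi$;

(b) $\pi(x)\le e\,\pi(y)$ for $x,y\in K$ with $|x-y|\le s$;

(c) the $(\beta,H)$-walk is reversible for $\tilde\pi$ and has conductance at least $c\,e^{-4\ell}n^{-2}\kappa^{-3}$.

*Proof.* Part (a) follows from $\beta\Delta\le\ell$.

Since $K+\tau\mathbb B\subseteq\mathcal X$, convexity makes $F$ Lipschitz on $K$ with constant $\kappa\gamma/\tau=16\kappa^2\gamma$. Part (b) follows from $16\kappa^2\gamma\beta_Is=1$.

For (c), first let $H=F$, and put $d=s/(4n)$. Take $x,y\in K$ with $|x-y|\le d$. By the definition of $K$, some ball $o+\tau\mathbb B\subseteq K$ contains $x$. Let $x'=x+(d/\tau)(o-x)$ and

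$$E=\{x'+v:\ |v|\le s-2d,\ \langle v,x'-o\rangle\le0\}.$$

As $|x'-x|\le d$, the set $E$ lies in both $x+s\mathbb B$ and $y+s\mathbb B$. It also lies in $K$, because $s^2\le d\tau$ gives

$$|x'+v-o|^2\le(\tau-d)^2+s^2\le\tau^2.$$

Its volume is at least $\frac12(1-\frac1{2n})^n\ge\frac14$ times that of $s\mathbb B$. By (b), moves from $x$ or $y$ into $E$ are accepted with probability at least $1/e$. Hence, for every measurable $A\subseteq K$,

$$P(x,A^c)+P(y,A)\ge\frac1{8e}\ge\frac1{22}.$$

It follows that

$$A_1=\{x\in A:P(x,A^c)<\tfrac1{44}\}\quad\text{and}\quad A_2=\{y\in A^c:P(y,A)<\tfrac1{44}\}$$

are at distance at least $d$. Let $A_3=K\setminus(A_1\cup A_2)$ and $a=\min\{\pi(A),\pi(A^c)\}$. Either $\pi(A_3)\ge a/2$, or both $A_1$ and $A_2$ have mass at least $a/2$ and (F1) applies with $D=2\kappa$. In both cases $\pi(A_3)\ge da/(2\kappa)$. By reversibility,

$$\int_AP(x,A^c)\,d\pi\ge\frac{\pi(A_3)}{88}\ge\frac{c\,a}{n^2\kappa^3}.$$

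For general $H$, the stationary flow from $x$ to $y$ has the symmetric density

$$\frac{\min\{\tilde\pi(x),\tilde\pi(y)\}}{2\,\mathrm{vol}(s\mathbb B)}\,\mathbf 1_{\{|x-y|\le s\}}.$$

By (a), replacing $F$ by $H$ multiplies flows by at least $e^{-2\ell}$ and masses by at most $e^{2\ell}$. ∎

### 4.2 Reusing the scenarios: proof of Theorem 6

*Step 1: an ideal algorithm.* Define the random set

$$\mathcal E=\{x\in K:|\hat G(x)-G(x)|>\Delta\}.$$

For fixed $x$, Chebyshev's inequality shows that each block errs by more than $\Delta$ with probability at most $1/30$. The median errs only if at least half of the blocks do. Therefore

$$\mathbb P(x\in\mathcal E)\le2^k30^{-k/2}\le e^{-k}. \tag{5}$$

Example 4 shows that $\mathcal E$ may nevertheless be non-empty almost surely.

Let $\tilde G$ equal $\hat G$ outside $\mathcal E$ and $G$ on $\mathcal E$. The *ideal algorithm* is Algorithm 1 with $\tilde G$ in place of $\hat G$, driven by the same random choices. The two algorithms give the same output unless the ideal one queries a point of $\mathcal E$. We show that this has probability at most $\alpha/2$, and that the ideal algorithm fails with probability at most $\alpha/2$.

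*Step 2: the laws along a run.* Condition on the scenarios and consider one ideal run at level $\lambda$. Put

$$F=\max\{G+\gamma,J-\lambda\},\qquad H=\max\{\tilde G+\gamma,J-\lambda\}.$$

These satisfy the hypotheses of Lemma 10. Let $\pi_i,\tilde\pi_i$ be the corresponding laws at $\beta_i$. The function $(\beta_i-\beta_{i-1})F$ has oscillation at most one, so $\pi_{i-1}\le e\pi_i$. By Lemma 10(a),

$$\tilde\pi_{i-1}\le e^{4\ell+1}\tilde\pi_i. \tag{6}$$

The starting law of the run is at most $(2\kappa)^n\tilde\pi_0$.

Let $\eta=\alpha/(4S(I+1)^2)$. If $C_1$ is large enough, (F2) and Lemma 10(c) show that $T$ steps bring any law bounded by $\max\{(2\kappa)^n,e^{4\ell+1}\}\tilde\pi_i$ within total variation $\eta$ of $\tilde\pi_i$. Markov kernels do not increase total variation. By induction, the law at the end of stage $i$ is within $(i+1)\eta$ of $\tilde\pi_i$.

*Step 3: the queries avoid $\mathcal E$.* Suppose first that stage $i\ge1$ starts exactly from $\tilde\pi_{i-1}$. By (6) and stationarity, every state of the stage has law at most

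$$e^{4\ell+1}\tilde\pi_i\le e^{6\ell+1}\pi_i.$$

By Lemma 10(b), every proposal, accepted or not, has density at most $e^{6\ell+2}\pi_i$ on $K$.

The actual starting law is within $i\eta$ of $\tilde\pi_{i-1}$. So, given the scenarios, stage $i$ queries $\mathcal E$ with probability at most

$$i\eta+(T+1)e^{6\ell+2}\pi_i(\mathcal E).$$

The key point is that $\pi_i$ does not depend on the scenarios. Fubini's theorem and (5) therefore give $\mathbb E\,\pi_i(\mathcal E)\le e^{-k}$. Summing over stages and runs, $\mathcal E$ is queried with probability at most

$$SI^2\eta+Q_0e^{6\ell+2-k}\le\alpha/2.$$

*Step 4: the ideal algorithm succeeds.* Let $x^*$ attain $J_\gamma$, and choose a level with $J_\gamma\le\lambda\le J_\gamma+\gamma/4$. Then $F(x^*)\le0$. Let $\bar x$ minimize $F$ on $K$. Since $(1-2\tau)x^*\in K$, convexity gives

$$F(\bar x)\le2\tau\kappa\gamma=\gamma/8.$$

Put $f=\beta_I(F-F(\bar x))$. Convexity gives $f(\frac{x+\bar x}2)\le f(x)/2$. A change of variables then yields $\int_Ke^{-f/2}\le2^n\int_Ke^{-f}$. Consequently

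$$\pi_I\big(F>F(\bar x)+\gamma/4\big)\le2^ne^{-\beta_I\gamma/8}=2^ne^{-4n}.$$

By Step 2, Lemma 10(a) and $\ell\le n$, a run at this level ends with $F>3\gamma/8$ with conditional probability at most $(2e^{-2})^n+(I+1)\eta\le1/2$. The $r$ runs are conditionally independent. With probability at least $1-\alpha/2$, one of them therefore ends at a point with

$$G\le-5\gamma/8,\qquad J\le J_\gamma+5\gamma/8.$$

Since $|\tilde G-G|\le\Delta\le\gamma/32$, this point passes the final test, and every point that passes has $G\le0$. The output satisfies (1). ∎

### 4.3 Hiding the optimizer: proof of Theorem 7

*Step 1: a convex function with a hidden minimum.* Put

$$\theta^2=\frac{2\log4Q}{n-1}<\frac14,\qquad R=\frac1\theta\in(2,\sqrt n].$$

For a unit vector $w$ and $y\in\mathbb R^{n-1}$, define

$$b_w(y)=\left(\sqrt{R^2+1}-|y-Rw|\right)_+^2,\qquad F_w(y)=|y|^2-b_w(y).$$

The function $b_w$ is the squared distance to the set $A_w=\{a:|a-Rw|\ge\sqrt{R^2+1}\}$. Hence

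$$F_w(y)=\sup_{a\in A_w}\left(2\langle a,y\rangle-|a|^2\right),$$

which is convex. Moreover $F_w(Rw)=-1$.

On the cone $Z_w=\{y:\langle y,w\rangle\le\theta|y|\}$ we have $|y-Rw|^2\ge|y|^2-2|y|+R^2\ge R^2-1$. Therefore

$$b_w(y)\le\left(\sqrt{R^2+1}-\sqrt{R^2-1}\right)^2<2\theta^2<\tfrac12\qquad(y\in Z_w). \tag{7}$$

*Step 2: the instance.* Let $x=(y,z)$, $\mathcal X=(R+1)\mathbb B$ and $J=4\gamma z$. Let $\delta$ be Bernoulli with mean $p$, where $p/(1-p)=64\gamma^2\theta^4/M_v$. With $t_\epsilon=\sqrt{M_v/\epsilon}$, set

$$g(x,\delta)=4\gamma\left[F_w(y)-z+\left(1-\frac\delta p\right)\min\{b_w(y),2\theta^2\}\right]-t_\epsilon.$$

The variance is at most $64\gamma^2\theta^4(1-p)/p=M_v$. The function $G=4\gamma(F_w(y)-z)$ is convex. Both $G$ and $J$ have oscillation at most $16\gamma(R+1)^2\le64n\gamma$. Thus Assumptions 1 and 3 hold.

The point $(Rw,-3/4)$ shows that $J_\gamma\le-3\gamma$. So every $\gamma$-solution has $F_w(y)\le z\le-1/2$, and by (7) it has $y\notin Z_w$.

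*Step 3: the queries do not reveal $w$.* By (7),

$$g(x,0)=4\gamma(|y|^2-z)-t_\epsilon\qquad(y\in Z_w). \tag{8}$$

Choose $w$ uniformly at random. Run the algorithm, answering every query for every scenario with the right-hand side of (8). Its queries and output are independent of $w$. By (F3), the $y$-components of these at most $Q+1$ points all lie in $Z_w$ with probability at least $1-(Q+1)/(4Q)\ge1/2$.

Independently, all $N$ scenarios equal $0$ with probability $(1-p)^N$. When both events occur, the real execution coincides with the simulated one and fails. Thus, for some $w$, the failure probability is at least

$$\tfrac12(1-p)^N\ge\tfrac12\exp\left(-64N\gamma^2\theta^4/M_v\right).$$

Requiring this to be at most $\alpha$ gives (3).

For (4), take $p=(16\gamma\theta^2/\sigma)^{q'}\le1/2$ and $t_\epsilon=\sigma/\sqrt\epsilon$. Since $\|1-\delta/p\|_{L^q}\le2p^{-1/q'}$, the noise has $L^q$ norm at most $\sigma$. The failure probability is at least $\frac12(1-p)^N\ge\frac12e^{-2pN}$. ∎

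**Remark 11.** The bound $b_w<2\theta^2$ in (7) is strict, so (8) holds in a neighbourhood of $Z_w$. Theorem 7 therefore remains true if queries also return derivatives of the scenarios where these exist.

### 4.4 Affine scenarios: proof of Proposition 8

This is a standard testing argument (cf. Agarwal et al. (2012)). Let $x=(y,z)\in[-1,1]^n$ and $J=40\gamma z$.

For $\xi\in\{\pm1\}^{n-1}$, let $\delta$ be Gaussian with mean $a\xi$ and identity covariance, where $a=20\gamma/\sqrt{M_v(n-1)}$. Put

$$g=\sqrt{M_v/(n-1)}\,\langle y,\delta\rangle-J-t_\epsilon.$$

Assumptions 1 and 3 hold, and $J_\gamma=-19\gamma$. A $\gamma$-solution must have $-\langle y,\xi\rangle/(n-1)\ge0.9$. Success with probability $0.9$ forces the expectation of this quantity to be at least $0.81-0.1=0.71$.

Let $\xi$ be uniform. Then $\mathbb E(-y_i\xi_i)$ is at most the total variation distance between the laws $\mathcal N(\pm a\sqrt N,1)$. This distance is below $0.69$ if $a\sqrt N\le1$. Hence $N>M_v(n-1)/(400\gamma^2)$.

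Next let $g=\delta-J-t_\epsilon$, with $\delta\sim\mathcal N(\mu,M_v)$ and $\mu=\pm2\gamma$. A $\gamma$-solution has $J\in[\mu,\mu+2\gamma]$, so it identifies $\mu$. The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$, where $\mathrm{KL}$ is the Kullback–Leibler divergence (Tsybakov (2009)). Here $\mathrm{KL}=8N\gamma^2/M_v$, so $N\ge\frac{M_v}{8\gamma^2}\log\frac1{4\alpha}$. ∎

### 4.5 Convex scenarios: proof of Theorem 9

We apply the sampling-and-discarding idea of Campi and Garatti (2011) to block averages.

Let $u$ be the least even integer with $u\ge\log(2/\alpha)$, and now let $k=u\lceil8n/u\rceil$. Form $k$ block averages $\hat G_j$, each from $\lceil C_0M_v/\gamma^2\rceil$ scenarios, where $C_0$ is a large constant. Split the blocks into $u$ equal groups.

For a set $V$ of blocks, let $x_V$ be the lexicographically least minimizer of $J$ over $\mathcal X$ subject to $\hat G_j\le-\gamma/2$ for $j\in V$, when this program is feasible.

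For each union $U$ of $u/2$ groups, solve

$$\min_{x\in\mathcal X}J(x)\quad\text{s.t.}\quad\frac1{|U|}\sum_{j\in U}\left(\hat G_j(x)+\tfrac34\gamma\right)_+\le\frac\gamma8. \tag{9}$$

If (9) has a solution $x'$, let $V=\{j:\hat G_j(x')\le-\gamma/2\}$ and compute $x_V$. By (9), $|V|\ge k/4$, and clearly $J(x_V)\le J(x')$. Output the cheapest $x_V$ found. This takes at most $2^{u+1}\le C/\alpha$ programs.

*Cost.* Fix $x^*$ with $G(x^*)\le-\gamma$ and $J(x^*)\le J_\gamma+\gamma$. Each term of (9) at $x^*$ has mean at most $\gamma/\sqrt{C_0}$. By Markov's inequality, its average over a group exceeds $\gamma/8$ with probability at most $8/\sqrt{C_0}$. So $x^*$ is feasible for one of the programs (9), except with probability at most

$$2^u(8/\sqrt{C_0})^{u/2}\le e^{-u}\le\alpha/2.$$

*Feasibility.* The points $x\in\mathcal X$ for which $(J(x),x)$ strictly precedes $(J(x_V),x_V)$ lexicographically form a convex set. This set misses the intersection of the constraint sets indexed by $V$. By Helly's theorem it misses the intersection of at most $n$ of them. Hence $x_V=x_W$ for some $W\subseteq V$ with $|W|\le n$.

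For fixed $W$, the other blocks are independent of $x_W$. If $G(x_W)>0$, Chebyshev's inequality shows that each of them satisfies $\hat G_j(x_W)\le-\gamma/2$ with probability at most $4/C_0$. For $x_W$ to be the output, at least $k/4-n\ge k/8$ of them must do so. A union bound over $W$ and over these blocks shows that the output has $G>0$ with probability at most

$$4^k(4/C_0)^{k/8}\le e^{-k}\le\alpha/2.\qquad∎$$

## 5. CASE STUDY: LQG WITH A QUANTIZED ACTUATOR

Consider the open-loop LQG problem treated by Soudjani and Majumdar (2018). The stacked input $u\in\mathbb R^n$ ranges over a box, and the stacked state must stay in a ball of radius $r_0$. Suppose the input passes through a dithered quantizer with step $\nu$, applied coordinatewise:

$$\tilde u=\nu\lfloor u/\nu+\omega\rfloor-\nu(\omega-\tfrac12),\qquad\omega\sim U[0,1]^n.$$

With an independent standard Gaussian disturbance $\zeta$, the constraint is

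$$g(u,\delta)=\|\bar Ax_0+\bar B\tilde u+\bar F\zeta\|_2-r_0,\qquad\delta=(\omega,\zeta).$$

Each scenario is piecewise constant in $u$, so bounds for convex or Lipschitz scenarios do not apply. However, $\tilde u-u$ is uniform on a cube of side $\nu$ for every $u$. The mean constraint and the expected quadratic cost are therefore convex.

A uniform variable on an interval of length $\nu$ is a $\nu/\sqrt{2\pi}$-Lipschitz image of a standard Gaussian. The Gaussian Poincaré and concentration inequalities thus give

$$M_v=\|\bar F\|_2^2+\frac{\nu^2}{2\pi}\|\bar B\|_2^2,\qquad t_\epsilon=\sqrt{2M_v\log(1/\epsilon)}.$$

After centring and rescaling the box, Theorem 6 applies. Suppose $\kappa$ and $1/\alpha$ are polynomial in $n$. Then Algorithm 1 finds a $\gamma$-solution from $O(M_vn^2/(\gamma^2\log n))$ simulator seeds with polynomially many queries, or from $O(M_vn/\gamma^2)$ seeds with exponentially many. Neither count depends on $\epsilon$. These are theoretical guarantees, and we have not optimized the degree of the polynomial.

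## 6. CONCLUSION

We studied mean constraints with bounded variance and convex mean, for a convex cost on a convex domain. For polynomially conditioned problems, giving up convexity of the scenarios costs nothing in information: order $n$ scenarios still suffice. With polynomially many evaluations, the cost is a factor of nearly $n$ in the number of scenarios.

Two questions remain open. At fixed confidence, the bounds (2) differ by up to a factor $\min\{\ell,n/\ell\}$. For sub-Gaussian noise at fixed confidence, we do not know whether polynomially many evaluations and nearly linearly many scenarios suffice.
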